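# Optimality of the histogram among first layers of hyperplane arrangement neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperplane arrangement neural network sees its input only through the cell of an arrangement that contains it. The known minimax analysis of these networks uses a single arrangement, the cubic grid of the histogram classifier. Other arrangements of the same size have about $d^d/d!$ times as many cells, and we ask whether any of them has smaller cells. We prove, in every dimension $d$, that an arrangement whose cells all have volume at most $1$, or all have diameter at most $\sqrt d$, has at least as much surface area per unit volume as the unit cubic grid. This solves Kelvin's problem for hyperplane arrangements. Among periodic arrangements, the grid is the only solution of the volume problem. As a consequence, for $d\le3$ the best fixed first layer of width $k$ has worst-case approximation error $(1+o(1))Ld^{3/2}/(2k)$ over $L$-Lipschitz posteriors on $[0,1]^d$, and the histogram attains it. For $d\ge4$, no first layer improves on the histogram by more than a factor $\sqrt2+o(1)$.

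## 1 Introduction

Wang and Scott (2022) introduced *hyperplane arrangement neural networks* (HANNs), in which a layer of $k$ threshold units is followed by an arbitrary Boolean function. They proved that empirical risk minimization over HANNs attains the minimax rate when the posterior class probability is Lipschitz. Their proof has two halves. The estimation error is controlled by the largest possible number of cells, about $k^d/d!$. The approximation error is controlled by placing the hyperplanes on a cubic grid, which has only about $(k/d)^d$ cells.

The grid therefore looks wasteful. Parallel hyperplanes never meet, and tilting them multiplies the number of cells by a factor exponential in $d$. Can the extra cells be used to make *every* cell smaller? In other words, is there a better first layer than the histogram?

We measure a first layer by the volume of its largest cell, and by the largest diameter of a cell. For uniform inputs, the first is the probability of the most likely sign vector. The second determines the worst-case approximation error over Lipschitz posteriors.

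There are also two natural measures of cost. One is the total area of the hyperplanes in the input domain, which is proportional to the number of units flipped by a small random perturbation of the input. For this cost we show that the grid is optimal in every dimension, under both measures of cell size (Theorems 3.2 and 3.3). The other cost is the width $k$. For this cost we show that the grid is asymptotically optimal in dimensions up to three, and optimal within a factor $\sqrt2$ in mesh size in all dimensions (Theorem 5.2).

### 1.1 Related work

**Kelvin's problem.** Kelvin asked for the partition of space into cells of unit volume with the least interface area. In the plane the answer is the hexagonal tiling (Hales, 2001). The problem is open for $d\ge3$; see Cesaroni and Novaga (2026) for recent progress on parallelohedra. In high dimension cubes are far from optimal. They use area $d$ per unit volume, whereas $O(\sqrt d)$ is possible (Kindler et al., 2008), and $d^{1/2+o(1)}$ is possible with convex cells (Naor and Regev, 2023). Our result shows that all of this advantage disappears when the walls are entire hyperplanes.

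**Quantization by hyperplanes.** Lower bounds on the reconstruction error of threshold measurements have been obtained by counting cells (Thao and Vetterli, 1996; Goyal et al., 1998; Jacques et al., 2013). Baccelli and O'Reilly (2018) study the cells of Poisson arrangements from the same point of view. In stochastic geometry, cells are counted by the volume of an associated zonoid (Schneider and Weil, 2008, Section 4.6). For cells of volume at most $1$, this count gives area density at least $\sqrt\pi$ in the plane and about $d/\sqrt e$ for large $d$. These bounds treat all cells as if they could have the same size. We obtain the exact value $d$. To our knowledge it is new even in the plane.

**Planks and sections of the cube.** Our proof combines four known tools.

- Bang (1951) solved the plank problem by maximizing a quadratic function of signs.
- Rogers (1958) bounded the volume of a polytope in terms of the distances to its faces. Karasev (2025) isolated this statement and observed that it implies the theorem of Vaaler (1979) on sections of the cube.
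- Ball and Prodromou (2009) proved an analogue of Vaaler's theorem for quadratic forms.
- The changes of coordinates are those of Lewis (1978) and of Tyler (1987) and Forster (2002). See Böröczky et al. (2015) for general measures.

Two observations connect these tools. First, flipping up to $d$ signs at once in Bang's argument yields exactly the hypothesis of Rogers. Second, Bang's argument certifies that a certain convex set of segments can be placed inside cells, and this set satisfies the hypothesis of Ball and Prodromou.

## 2 Notations

Let $[k]=\{1,\dots,k\}$ and $s_+=\max(s,0)$. The Euclidean norm is $|x|$. For a positive definite matrix $M\succ0$, put $\|x\|_M=(x^\top Mx)^{1/2}$. Integrals over a hyperplane are taken with respect to $(d-1)$-dimensional volume, which we call *area*. The ball of radius $R$ about the origin is $B_R$.

A *direction measure* is a finite Borel measure $\mu$ on $S^{d-1}$. For a linear subspace $V$, we abbreviate $\mu(V\cap S^{d-1})$ to $\mu(V)$, and likewise for integrals. The map $V\mapsto\mu(V)$ is upper semicontinuous on each Grassmannian.

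## 3 The size of the largest cell

An *arrangement* $\mathcal A$ is a locally finite set of hyperplanes in $\mathbb R^d$. Its *cells* are the connected components of the complement of their union. A first layer
$$q(x)=\big(\operatorname{sgn}(w_j\cdot x+b_j)\big)_{j\in[k]}$$
defines an arrangement of at most $k$ hyperplanes and is constant on each of its cells. A HANN is a classifier $h\circ q$, where $h$ is a Boolean function.

**Definition 3.1.** For an open set $\Omega\subseteq\mathbb R^d$, let
$$\mathrm{Vol}(\mathcal A,\Omega)=\sup_K\operatorname{vol}(K\cap\Omega),\qquad \mathrm{Diam}(\mathcal A,\Omega)=\sup_K\operatorname{diam}(K\cap\Omega),$$
where $K$ ranges over the cells. The *area density* of $\mathcal A$ is
$$\gamma(\mathcal A)=\liminf_{R\to\infty}\frac{1}{\operatorname{vol}B_R}\sum_{H\in\mathcal A}\operatorname{area}(H\cap B_R).$$
An arrangement is *periodic* if it is invariant under a full-rank lattice of translations.

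The cubic grid of mesh $a$ has cells of volume $a^d$ and diameter $a\sqrt d$, and its area density is $d/a$. Our main result says that cells this small require this much area in every part of the domain.

**Theorem 3.2.** *Let $\Omega\subseteq\mathbb R^d$ be open, let $a_n\to0$ be positive, and let $\mathcal A_n$ be arrangements. Assume one of the following.*

- *(V) $\mathrm{Vol}(\mathcal A_n,\Omega)\le a_n^d$ for all $n$.*
- *(D) $\mathrm{Diam}(\mathcal A_n,\Omega)\le a_n\sqrt d$ for all $n$.*

*Then every continuous $\varphi\ge0$ with compact support in $\Omega$ satisfies*
$$\liminf_{n\to\infty}\;a_n\sum_{H\in\mathcal A_n}\int_H\varphi\;\ge\;d\int_\Omega\varphi .$$

The grids of mesh $a_n$ give equality for every $\varphi$. Rescaling yields an exact statement about a single arrangement.

**Theorem 3.3.** *Let $\mathcal A$ be an arrangement in $\mathbb R^d$. If all of its cells have volume at most $1$, or all have diameter at most $\sqrt d$, then*
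$$\gamma(\mathcal A)\ge d .$$
*If $\mathcal A$ is periodic, all of its cells have volume at most $1$, and $\gamma(\mathcal A)=d$, then $\mathcal A$ is congruent to the unit cubic grid.*

**Remark 3.4.** Neither case follows from the other. A cell of small volume can be long, and a cell of diameter $\sqrt d$ can have volume exponentially larger than $1$. Neither case follows from an isoperimetric inequality for single cells, since cells of an arrangement can be much rounder than cubes.

**Remark 3.5.** Area measures sensitivity to noise. Let $X$ be uniform on $\Omega=(0,1)^d$, let $G$ be an independent standard Gaussian vector, and let $H$ be a hyperplane meeting $\Omega$. As $\sigma\to0$, the probability that $H$ separates $X$ from $X+\sigma G$ is $(1+o(1))\sigma\sqrt{2/\pi}\,\operatorname{area}(H\cap\Omega)$. So among first layers of a given fine resolution, the histogram is asymptotically the most stable one, in every dimension.

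## 4 Finding a large cell

This section proves Theorems 3.2 and 3.3. The argument has three steps.

1. We attach weights to the hyperplanes and subtract a quadratic form from the weighted sum of distances to them. A maximizer of the difference is far from the hyperplanes and from their intersections.
2. If the area density is less than $d$, we choose the weights and the form so that such a maximizer must lie in a large cell, while the form is more convex than the averaged sum of distances.
3. We show that this extra convexity produces a maximizer inside $\Omega$.

We begin with a version of Bang's lemma.

**Proposition 4.1.** *For $j\in[k]$, let $H_j=\{x:u_j\cdot x+b_j=0\}$ with $|u_j|=1$, and let $t_j>0$. Let $M\succ0$, let $g$ be affine, and put*
$$F(x)=\sum_j t_j|u_j\cdot x+b_j|-x^\top M^{-1}x+g(x).$$
*Suppose that $x^*$ maximizes $F$ on the closed ball of radius $\rho\ge d\max_jt_j|Mu_j|$ centered at $x^*$. Write $H_j=\{x^*+y:v_j\cdot y=s_j\}$ with $v_j=\pm u_j$ and $s_j\ge0$. Then, for all $y$,*
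$$F(x^*+y)-F(x^*)=2\sum_jt_j(v_j\cdot y-s_j)_+-\|y\|_{M^{-1}}^2. \tag{1}$$
*For every $S\subseteq[k]$ with $|S|\le d$,*
$$\Big\|\sum_{j\in S}t_jv_j\Big\|_M^2\le2\sum_{j\in S}t_js_j,\qquad\text{and in particular}\qquad s_j\ge\tfrac12t_j\|u_j\|_M^2. \tag{2}$$
*If $x^*+y$ lies on $H_j$ for all $j\in S$, then*
$$\|y\|_{M^{-1}}^2\ge\tfrac14\sum_{j\in S}t_j^2\|u_j\|_M^2. \tag{3}$$

*Proof.* We have $|s_j-v_j\cdot y|=s_j-v_j\cdot y+2(v_j\cdot y-s_j)_+$. Hence (1) holds up to a linear term $c\cdot y$ on the right. Maximality gives $c\cdot y\le\|y\|^2_{M^{-1}}$ for all small $y$, so $c=0$.

Put $z=\sum_{j\in S}t_jv_j$ and $m=\sum_{j\in S}t_js_j$. Since $|Mz|\le\rho$, the right side of (1) is at most $0$ at $y=Mz$. Keeping only the terms in $S$ gives $2(\|z\|_M^2-m)\le\|z\|_M^2$. This is (2).

If $x^*+y$ lies on all the $H_j$ with $j\in S$, then
$$m=z\cdot y\le\|z\|_M\|y\|_{M^{-1}}\le\sqrt{2m}\,\|y\|_{M^{-1}}.$$
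So $\|y\|^2_{M^{-1}}\ge m/2$, and the bound on $s_j$ in (2) gives (3). ∎

The next four propositions are known in essence. Appendix A proves them in the forms that we need.

**Proposition 4.2 (Rogers).** *Let $K\subset\mathbb R^d$ be a polytope with $0$ in its interior. Suppose that, for each $j\in[d]$, every face of codimension $j$ is at distance at least $\sqrt j$ from $0$. Then $\operatorname{vol}K\ge2^d$. If equality holds, every facet is at distance $1$ from $0$ and every vertex is at distance $\sqrt d$.*

**Proposition 4.3 (Ball and Prodromou).** *Let $D\subset\mathbb R^d$ be compact and convex, with $0\in D$. Suppose that, for every subspace $E$, every extreme point $y$ of $D\cap E$ has $|y|^2\ge\dim E$. Then for every positive semidefinite $Q$ there is $y\in D$ with $y^\top Qy\ge\operatorname{tr}Q$.*

**Proposition 4.4 (Lewis).** *Let $\mu$ be a direction measure of mass $\gamma$ that is not concentrated on a proper subspace. There is $M\succ0$ such that*
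$$\int\frac{uu^\top}{\|u\|_M}\,d\mu=M^{-1}\qquad\text{and}\qquad\det M\ge(d/\gamma)^{2d}.$$
*If the inequality is an equality, one may take $M=(d/\gamma)^2I$.*

**Proposition 4.5 (Tyler; Forster).** *Let $\omega$ be a direction measure of mass $d$ such that $\omega(V)<\dim V$ for every proper nonzero subspace $V$. There is $M\succ0$ such that*
$$\int\frac{uu^\top}{\|u\|_M^2}\,d\omega=M^{-1}.$$

We can now choose the weights. Think of $\mu$ as the area density of an arrangement near a point, split according to the normal direction.

**Proposition 4.6.** *Let $\mu$ be a direction measure of mass less than $d$.*

*(V) There is $M\succ0$ with $\det M>1$ and*
$$\int\frac{uu^\top}{\|u\|_M}\,d\mu\prec M^{-1}.$$

*(D) There are $M\succ0$ and $\theta\in\mathbb R^d$ with $|\theta|>\sqrt d$ and*
$$\int\frac{|u\cdot\theta|}{\|u\|_M^2}\,uu^\top d\mu\prec M^{-1}.$$

*Proof.* Add to $\mu$ a positive multiple of the uniform measure, so that the sum $\mu'$ still has mass less than $d$. Let $M_0$ be the matrix given by Proposition 4.4 for $\mu'$. Then $\det M_0>1$. The uniform part contributes a positive definite matrix to the integral, so $M_0$ satisfies (V).

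For (D), put $A=M_0^{1/2}$, so that
$$\int\frac{(Au)(Au)^\top}{|Au|}\,d\mu'=I. \tag{4}$$
Taking the trace against the orthogonal projection onto $AV$ gives
$$\int_V|Au|\,d\mu'\le\dim V\quad\text{for every subspace }V. \tag{5}$$
For $y\in\mathbb R^d$, define the direction measure $d\omega_y=|u\cdot Ay|\,d\mu'$. Let
$$D=\{y:\ \omega_y(V)\le\dim V\text{ for every subspace }V\}.$$
This set is closed and convex and contains $0$. It is bounded because $y\mapsto\omega_y(\mathbb R^d)$ is a norm. We check that it satisfies the hypothesis of Proposition 4.3.

Let $y$ be an extreme point of $D\cap E$. Let $W$ be maximal under inclusion among the subspaces with $\omega_y(W)=\dim W$. The zero subspace has this property, so $W$ exists. We claim that $\dim W\ge\dim E$.

Suppose not. Then there is a nonzero $z\in E$ with $Az\perp W$. By maximality and upper semicontinuity, there is $\delta>0$ such that $\omega_y(V)\le\dim V-\delta$ for every $V\supsetneq W$. Scale $z$ so that $d\,|Az|\le\delta$. If $V\subseteq W$, then $\omega_{y\pm z}(V)=\omega_y(V)\le\dim V$. If $V\not\subseteq W$, then
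$$\begin{aligned}
\omega_{y\pm z}(V)&\le\omega_y(V\cap W)+\omega_y(V+W)-\omega_y(W)+\delta\\
&\le\dim(V\cap W)+\dim(V+W)-\dim W=\dim V .
\end{aligned}$$
So $y\pm z\in D\cap E$, which contradicts extremality and proves the claim.

By the Cauchy–Schwarz inequality, (4) and (5),
$$\dim W=\int_W|Au\cdot y|\,d\mu'\le\Big(\int_W|Au|\,d\mu'\Big)^{1/2}\Big(\int\frac{(Au\cdot y)^2}{|Au|}\,d\mu'\Big)^{1/2}\le\sqrt{\dim W}\,|y| .$$
Hence $|y|^2\ge\dim W\ge\dim E$, as required.

Proposition 4.3 with $Q=M_0$ now gives $y\in D$ with
$$|Ay|^2\ge\operatorname{tr}M_0\ge d(\det M_0)^{1/d}>d .$$
Let $\theta=(1-\varepsilon)Ay$, with $\varepsilon>0$ so small that $|\theta|>\sqrt d$. The measure $|u\cdot\theta|\,d\mu$ gives mass less than $\dim V$ to every nonzero subspace $V$, including $\mathbb R^d$. Add a positive multiple of the uniform measure to bring its mass up to $d$, and apply Proposition 4.5. Removing the uniform part gives the strict inequality in (D). ∎

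*Proof of Theorem 3.2.* Let $\Lambda$ denote the lower limit in the statement. We may assume that $\Lambda<\infty$, and pass to a subsequence along which it is a limit. Fix $\delta>0$ and put $U=\{\varphi>\delta\}$. It suffices to prove $\Lambda\ge d\int_U\varphi$, since we can then let $\delta\to0$.

**The limiting measure.** By uniform continuity, $\int_H\varphi$ is bounded below by a positive constant over all hyperplanes $H$ that meet $U$. So only $O(1/a_n)$ members of $\mathcal A_n$ meet $U$. Write each of them as $H(u,b)=\{x:u\cdot x+b=0\}$ with $|u|=1$, and let $\nu_n$ put mass $a_n$ on each pair $(u,b)$. These measures have bounded mass and lie on a common compact set. After passing to a further subsequence, they converge weakly to a measure $\nu$.

Define a measure $m$ on $\mathbb R^d\times S^{d-1}$ by
$$\int f\,dm=\int\Big(\int_{H(u,b)}f(\cdot,u)\Big)\,d\nu(u,b).$$
Disintegrate it as $m=\mu_x(du)\,dx+m^s$, where the spatial marginal of $m^s$ is singular with respect to Lebesgue measure. Since $\int_{H(u,b)}\varphi$ is continuous in $(u,b)$,
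$$\Lambda\ge\int\varphi\,dm\ge\int_U\varphi(x)\,\mu_x(S^{d-1})\,dx .$$
It remains to show that $\mu_x$ has mass at least $d$ for almost every $x\in U$.

**A point of second-order differentiability.** Fix a countable set $\mathcal T$ that is uniformly dense in the positive continuous functions on $S^{d-1}$. For $t\in\mathcal T$, the function
$$\Phi_t(x)=\int t(u)\,|u\cdot x+b|\,d\nu(u,b)$$
is convex. Its distributional Hessian is $2\int t(u)uu^\top m(dx,du)$.

Alexandrov's theorem states that a convex function has a second-order Taylor expansion almost everywhere, with Hessian equal to the density of the absolutely continuous part of its distributional Hessian (Evans and Gariepy, 1992, Section 6.4). Thus, for almost every $x_0$ and all $t\in\mathcal T$,
$$\Phi_t(x_0+y)=\Phi_t(x_0)+\nabla\Phi_t(x_0)\cdot y+y^\top\Big(\int t(u)uu^\top d\mu_{x_0}\Big)y+o(|y|^2). \tag{6}$$

Suppose that $\mu_{x_0}$ has mass less than $d$ at such a point $x_0\in U$. Take $M$, and in case (D) also $\theta$, from Proposition 4.6. The matrix inequalities there are strict. We can therefore choose $t\in\mathcal T$ with $\int t(u)uu^\top d\mu_{x_0}\prec M^{-1}$ and, for all $u$,
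$$t(u)>\frac1{\|u\|_M}\ \text{ in case (V)},\qquad t(u)>\frac{|u\cdot\theta|}{\|u\|_M^2}\ \text{ in case (D)}.$$
By (6), there is a closed ball $B\subset U$ centered at $x_0$ on which
$$F(x)=\Phi_t(x)-\nabla\Phi_t(x_0)\cdot(x-x_0)-\|x-x_0\|^2_{M^{-1}}$$
has $x_0$ as its only maximizer.

Define $F_n$ by replacing $\nu$ with $\nu_n$ in the first term of $F$. The functions $F_n$ are uniformly Lipschitz on $B$ and converge to $F$ pointwise, hence uniformly. Their maximizers $x_n$ on $B$ therefore converge to $x_0$. For large $n$, Proposition 4.1 applies at $x_n$ with weights $t_j=a_nt(u_j)$, because it only requires a radius of order $a_n$. The members of $\mathcal A_n$ that miss $U$ also miss $B$, so they play no role below.

**Case (D).** By (2), each $H_j$ is at distance more than $a_n|u_j\cdot\theta|/2$ from $x_n$. So the segment with endpoints $x_n\pm a_n\theta/2$ meets no $H_j$. For large $n$ it lies in $B$, and hence in a single cell of $\mathcal A_n$. Its length is $a_n|\theta|>a_n\sqrt d$, which contradicts (D).

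**Case (V).** Use the coordinates $\xi=(2/a_n)M^{-1/2}(x-x_n)$. By (3), a point on $i\le d$ of the hyperplanes has $|\xi|\ge\sqrt i$. Let $K$ be the closed cell of the $H_j$ that contains $x_n$, intersected with the cube $\{\|\xi\|_\infty\le\sqrt d\}$.

A face of $K$ of codimension $i$ lies either on at least $i$ of the hyperplanes or on the boundary of the cube. In both cases $|\xi|\ge\sqrt i$ on that face. Proposition 4.2 then gives, in the original coordinates,
$$\operatorname{vol}K\ge a_n^d\sqrt{\det M}>a_n^d .$$
For large $n$ we have $K\subset B$, so the interior of $K$ lies in $\Omega$ and in a single cell of $\mathcal A_n$. This contradicts (V). ∎

*Proof of Theorem 3.3.* Choose $R_n\to\infty$ realizing the lower limit in $\gamma(\mathcal A)$. Apply Theorem 3.2 to $\mathcal A_n=R_n^{-1}\mathcal A$ with $a_n=1/R_n$ and $\Omega$ the open unit ball. Letting $\varphi$ increase to the indicator of $\Omega$ gives $\gamma(\mathcal A)\ge d$.

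Now let $\mathcal A$ be periodic, with $\gamma(\mathcal A)=d$ and all cells of volume at most $1$. Up to sign it has finitely many normals $u_i$. They span $\mathbb R^d$, since the cells have finite volume. Let $O_i\subset\mathbb R$ be the periodic set of values taken by $u_i\cdot x$ on the hyperplanes with normal $u_i$, and let $\gamma_i$ be its density. Then $\sum_i\gamma_i=d$.

Take $M$ from Proposition 4.4 for the measure $\sum_i\gamma_i\delta_{u_i}$, and put $t_i=1/\|u_i\|_M$. Let $f_i$ be a continuous function with the same periods as $O_i$ and with
$$f_i''=2t_i\Big(\sum_{s\in O_i}\delta_s-\gamma_i\Big).$$
The function $F(x)=\sum_if_i(u_i\cdot x)$ is periodic, so it attains its maximum. Since $\sum_it_i\gamma_iu_iu_i^\top=M^{-1}$, it has the form required by Proposition 4.1 on every ball. As in case (V), the cell of any maximizer has volume at least $\sqrt{\det M}\ge1$. Hence $\det M=1$, and we may take $M=I$ and $t_i=1$.

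Let $K$ be the closed cell of a maximizer $x^*$. Its truncation in case (V) already has volume at least $1$, so the truncation is all of $K$ and equality holds in Proposition 4.2. Thus every facet has $s_j=1/2$, and every vertex $x^*+y$ has $|y|^2=d/4$.

Let $S$ be any set of $d$ facets through such a vertex, and put $z=\sum_{j\in S}v_j$. Applying (2) to pairs gives $v_i\cdot v_j\le0$ for distinct $i,j\in S$. On the other hand, $z\cdot y=d/2$ forces $|z|^2\ge d$. So these normals are orthonormal, and each vertex lies on exactly $d$ facets. Adjacent vertices share $d-1$ normals, so their remaining normals are opposite. It follows that $K$ is a unit cube centered at $x^*$.

Finally, let $v$ be an outer facet normal of $K$. At $y=v$, that facet alone contributes $1$ to the right side of (1). So $x^*+v$ is also a maximizer, and its cell is a unit cube centered there. This cube touches the center of the facet. Neighboring cells of an arrangement share a whole facet, so the cube is $K+v$. Repeating the argument shows that $\mathcal A$ is a unit cubic grid. ∎

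## 5 Optimal first layers for the Lipschitz class

We return to classification on $[0,1]^d$. For a distribution $P$ of an instance–label pair, let $\eta_P$ be the posterior class probability, $R_P$ the risk and $R_P^*$ the Bayes risk. The worst-case approximation error of a fixed first layer $q$ is
$$\mathcal E(q)=\sup_{P:\ \eta_P\text{ is }L\text{-Lipschitz}}\Big(\min_hR_P(h\circ q)-R_P^*\Big).$$
As in Wang and Scott (2022), the distribution of the instances is arbitrary.

**Proposition 5.1.** *Let $\Delta=\sup\{|x-x'|:x,x'\in[0,1]^d,\ q(x)=q(x')\}$. Then $\mathcal E(q)=\frac12\min(L\Delta,1)$.*

The proof is in Appendix A.5. Let $\mathcal E_k$ be the infimum of $\mathcal E(q)$ over first layers of width $k$. Let $V_k$ and $\Delta_k$ be the infima of $\mathrm{Vol}(\mathcal A,(0,1)^d)$ and $\mathrm{Diam}(\mathcal A,(0,1)^d)$ over arrangements of at most $k$ hyperplanes.

**Theorem 5.2.** *Fix $d$ and $L>0$. Put $c_d=1$ for $d\le3$ and $c_d=1/\sqrt2$ for $d\ge4$. As $k\to\infty$, each of the quantities*
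$$V_k^{1/d},\qquad\frac{\Delta_k}{\sqrt d},\qquad\frac{2\,\mathcal E_k}{L\sqrt d}$$
*lies between $(c_d-o(1))\,d/k$ and $d/k$. The upper bounds are achieved by the histogram.*

*Proof.* The histogram with $\lfloor k/d\rfloor+1$ intervals per axis uses at most $k$ hyperplanes and has mesh at most $d/k$. This gives the upper bounds. By Proposition 5.1, the lower bound for $\mathcal E_k$ follows from the one for $\Delta_k$.

Let $\mathcal A_k$ have at most $k$ hyperplanes, and let $a_k$ be either its $\mathrm{Vol}^{1/d}$ or its $\mathrm{Diam}/\sqrt d$. Along any subsequence on which $ka_k$ is bounded, Theorem 3.2 gives
$$\liminf ka_k\ge\frac{d\int\varphi}{\sup_H\int_H\varphi}. \tag{7}$$
Every hyperplane section of the unit cube has area at most $\sqrt2$ (Ball, 1986). Letting $\varphi$ increase to the indicator of the open cube gives the constant $1/\sqrt2$.

For $d=3$ we use the weight familiar from Tarski's plank problem. By Archimedes' theorem, the uniform distribution on a sphere of radius $r$ in $\mathbb R^3$ has all one-dimensional marginals uniform, with density $1/(2r)$. Let $\varphi$ be a continuous probability density obtained by mixing such spheres, concentric with the cube, over $r\in[\frac12-2\varepsilon,\frac12-\varepsilon]$. Then $\int_H\varphi\le1/(1-4\varepsilon)$ for every plane $H$. For $d\le2$, the marginal of $\varphi$ on the first $d$ coordinates satisfies the same bound. Substituting in (7) and letting $\varepsilon\to0$ gives the constant $1$. ∎

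**Remark 5.3.** The bound $\sum_{i\le d}\binom ki$ on the number of cells (Buck, 1943) gives the constant $(d!)^{1/d}/d$ for $V_k^{1/d}$. This is about $0.71$ for $d=2$ and $0.61$ for $d=3$, and it tends to $1/e$. Combined with the isodiametric inequality, the same count gives constants for $\Delta_k/\sqrt d$ that tend to about $0.18$. In the plane, Theorem 5.2 says that $k$ lines can cut a square into about $k^2/2$ pieces, but some piece always has area at least $(4-o(1))/k^2$.

Theorem 3.2 also applies to layers without biases, which is the setting of one-bit sensing. Write $\sigma_d$ for the volume of $S^d$ and put $\beta_d=\sigma_d/\sigma_{d-1}$. Since $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$, we have $\beta_d\ge\sqrt{2\pi/d}$.

**Corollary 5.4.** *Fix $d$ and let $k\to\infty$. Any $k$ hyperplanes through the origin of $\mathbb R^{d+1}$ leave on $S^d$ a cell of volume at least $(1-o(1))(\beta_dd/k)^d$ and a cell of diameter at least $(1-o(1))\beta_dd^{3/2}/k$. Hence every decoder of a unit vector from $k$ such signs has worst-case error at least $(1-o(1))\sqrt{\pi/2}\;d/k$.*

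*Proof.* Define $a_k$ from the largest volume or diameter as before. We may assume that $ka_k$ is bounded. Choose finitely many disjoint open caps that cover a fraction $1-\varepsilon$ of the sphere and are so small that central projection to the tangent space is $(1+\varepsilon)$-bi-Lipschitz on each. These projections send great spheres to hyperplanes. Apply Theorem 3.2 in each image with mesh $(1+\varepsilon)a_k$, and sum over the caps. The great spheres have total area at most $k\sigma_{d-1}$, so letting $\varepsilon\to0$ gives $\liminf a_kk\sigma_{d-1}\ge d\sigma_d$. Finally, a decoder errs by at least half the diameter of a cell. ∎

For comparison, the counting bound of Jacques et al. (2013, Theorem 1) has leading term $(d+1)/(2ek)$ in this setting.

## 6 Discussion

The many additional cells of a generic arrangement do not improve its worst-case resolution. For a given surface area, nothing does better than the grid in any dimension. For a given width, the same holds asymptotically in dimensions up to three.

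Three questions remain open. First, for $d\ge4$ we do not know whether $c_d$ can be replaced by $1$ in Theorem 5.2. Second, our compactness argument gives no rate for the $o(1)$ terms. Third, we bound the worst cell of a first layer that is fixed before the distribution is known. We do not know whether the grid also minimizes average quantities, such as the mean squared reconstruction error, for a given area.

## A Proofs

### A.1 Proof of Proposition 4.2

Consider a flag $F_1\supset\dots\supset F_d$ of faces, where $F_i$ has codimension $i$. Let $p_i$ be the point of $F_i$ nearest to $0$, and put $T=\operatorname{conv}(0,p_1,\dots,p_d)$. Each face is subdivided into pyramids over its facets, with apex at its nearest point. By induction on dimension, the nondegenerate simplices $T$ tile $K$. For $i\le j$ we have $p_j\in F_i$, and so
$$p_i\cdot p_j\ge|p_i|^2\ge i.$$

Let $c_i=e_1+\dots+e_i$ and $T_0=\operatorname{conv}(0,c_1,\dots,c_d)$. The cube $[-1,1]^d$ is tiled by orthogonal images of $T_0$, and $c_i\cdot c_j=\min(i,j)$. For nondegenerate $T$, the linear map $J$ with $Jc_i=p_i$ therefore satisfies $|Jx|\ge|x|$ on $T_0$. Hence $T\cap B_1\subseteq J(T_0\cap B_1)$, and
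$$\frac{\operatorname{vol}(T\cap B_1)}{\operatorname{vol}T}\le\frac{\operatorname{vol}(T_0\cap B_1)}{\operatorname{vol}T_0}=\frac{\operatorname{vol}B_1}{2^d}.$$
Since $B_1\subseteq K$, multiplying by $\operatorname{vol}T$ and summing gives $\operatorname{vol}K\ge2^d$.

If equality holds, then $T\cap B_1=J(T_0\cap B_1)$ for every nondegenerate $T$. So $|Jx|=|x|$ on $T_0$, and $J$ is an isometry. Every facet of $K$ occurs as $F_1$ for some such $T$, so it is at distance $1$. All these simplices lie in $B_{\sqrt d}$, so every vertex is at distance exactly $\sqrt d$. ∎

### A.2 Proof of Proposition 4.3

We show by induction on $\dim E$ that every positive semidefinite form $Q$ on a subspace $E$ takes a value at least $\operatorname{tr}Q$ on $D\cap E$. The case $E=\{0\}$ is trivial.

Write $Q=\lambda I+Q'$, where $\lambda\ge0$ is the least eigenvalue of $Q$ and $e$ is a corresponding eigenvector. Then $Q'$ is positive semidefinite and $Q'e=0$. By the induction hypothesis for $E\cap e^\perp$, the maximum of $Q'$ on $D\cap E$ is at least $\operatorname{tr}Q'$. As $Q'$ is convex, this maximum is attained at an extreme point $y$. Therefore $y^\top Qy\ge\lambda\dim E+\operatorname{tr}Q'=\operatorname{tr}Q$. ∎

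### A.3 Proof of Proposition 4.4

For $M\succ0$, put $G(M)=2\int\|u\|_M\,d\mu-\log\det M$. Since $\mu$ is not concentrated on a proper subspace, the integral is at least $c\,\lambda_{\max}(M)^{1/2}$ for some $c>0$. So $G$ has compact sublevel sets and attains its minimum.

At a minimizer the gradient vanishes, which is the required equation. Taking its trace against $M$ gives $\int\|u\|_M\,d\mu=d$. Therefore
$$2d-\log\det M=G(M)\le G\big((d/\gamma)^2I\big)=2d-2d\log(d/\gamma).$$
If equality holds, then $(d/\gamma)^2I$ is also a minimizer. ∎

### A.4 Proof of Proposition 4.5

By compactness of the Grassmannians, there are $c,\delta\in(0,1)$ such that
$$\omega\{u:\operatorname{dist}(u,V)<\delta\}\le\dim V-c$$
for every proper nonzero subspace $V$. Let $M\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $V_i$ be spanned by the last $d-i$ vectors of an orthonormal eigenbasis. If $\operatorname{dist}(u,V_i)\ge\delta$, then $\|u\|_M^2\ge\delta^2\lambda_i$. Hence
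$$\log\|u\|_M^2\ge2\log\delta+\log\lambda_d+\sum_{i<d}\mathbb I\{\operatorname{dist}(u,V_i)\ge\delta\}\log\frac{\lambda_i}{\lambda_{i+1}} .$$
The $i$-th indicator has $\omega$-integral at least $i+c$. Integrating gives
$$G(M):=\int\log\|u\|_M^2\,d\omega-\log\det M\ge2d\log\delta+c\log\frac{\lambda_1}{\lambda_d}.$$
The function $G$ is invariant under scaling of $M$, so this bound shows that it attains its minimum. The vanishing of its gradient there is the required equation. ∎

### A.5 Proof of Proposition 5.1

Put $f=2\eta_P-1$ and condition on a value of $q(X)$. The better of the two labels has conditional excess risk $\min(\mathbb Ef_+,\mathbb E(-f)_+)$. This is $0$ unless $f$ takes both signs on the level set. In that case let $-\alpha<0<\beta$ be its infimum and supremum there, so that $\alpha+\beta\le2\min(L\Delta,1)$. Since $f_+/\beta+(-f)_+/\alpha\le1$,
$$\min\big(\mathbb Ef_+,\mathbb E(-f)_+\big)\le\frac{\alpha\beta}{\alpha+\beta}\le\frac{\alpha+\beta}4\le\frac12\min(L\Delta,1).$$

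Conversely, take $x\ne x'$ with $q(x)=q(x')$, and give each point mass $1/2$. Let $\eta_P$ equal $1/2$ at their midpoint and be affine with slope $L$ along $x'-x$, clipped to $[0,1]$. Every $h\circ q$ gives the two points the same label, so its excess risk is $\frac12\min(L|x-x'|,1)$. Taking the supremum over such pairs completes the proof. ∎
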